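\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{myproof}{\begin{proof}}{\qed\end{proof}}

\title{Success of the Constant Step-Size $(1,\lambda)$-ES with Resampling on Linear Programs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Markov-chain analyses give sufficient conditions on the random steps under which a constant step-size $(1,\lambda)$-ES with resampling solves a linear problem with one linear constraint. We prove that for a sufficiently large fixed number of constraints, and any $\lambda\ge2$, no computable condition is both necessary and sufficient. Let each of the $n$ coordinates be mutated independently, with probability $1/n$, by a standard normal variable. Then no algorithm can tell from a linear program with finite optimum, whose optimal point need not be unique, whether the objective value converges geometrically in distribution or almost surely diverges in the wrong direction. The same holds on one fixed linear program with a unique optimum when the input is the step distribution, given as a finite mixture of centred normal distributions. This mixture can be arbitrarily close to the standard normal distribution in total variation, and each of its components, used alone, succeeds.
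\end{abstract}

\section{Introduction}

Evolution Strategies (ES) optimize a function by adding random steps to a parent point and keeping the best of the resulting children. The steps are usually normal. Other distributions have been proposed, in particular to exploit separability \cite{yao}, and experiments suggest that the choice often matters little \cite{denobel}. A theory of these algorithms should say which distributions work on which problems, beginning with linear problems.

For the $(1,\lambda)$-ES that resamples infeasible children, a linear function with one linear constraint has been studied in detail. Arnold \cite{arnold11,arnold12} described the algorithm by approximate models. Chotard, Auger and Hansen \cite{cah} proved that with normal steps and constant step-size it improves the objective at a constant rate. Chotard and Hole\v{n}a \cite{ch} allowed general step densities and gave sufficient conditions for success. They paid particular attention to Archimedean copulas, whose invariance under permutations they regarded as a weak substitute for isotropy.

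The natural goal of this line of work is a criterion that tells, from the step distribution and the linear constraints, whether the ES succeeds. We show that with a large enough fixed number of constraints there is no computable criterion. Throughout, the step-size is constant, $\lambda\ge2$ is arbitrary, and the problem has a finite optimum. Success means geometric ergodicity of the objective and constraint values. Failure means that the objective, which is to be maximized, tends to $-\infty$ almost surely. No algorithm distinguishes the two in either of the following settings.
\begin{itemize}
\item \emph{The ES is fixed and the linear program is the input} (Theorem~\ref{th:sep}). The mutation is the usual one that adds a standard normal variable to each coordinate independently with probability $1/n$. The optimal point is not required to be unique.
\item \emph{The linear program is fixed and the distribution is the input} (Theorem~\ref{th:mix}). The optimum is unique. The distribution is a finite mixture of centred non-degenerate normal distributions, with as much weight as we wish on the standard one. Every single such normal distribution succeeds (Proposition~\ref{pr:gauss}).
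\end{itemize}

The closest earlier results concern queueing models. Gamarnik \cite{gamarnik} proved that stability of homogeneous random walks in an orthant is undecidable, using deterministic transitions prescribed face by face. Gamarnik and Katz \cite{gk} did the same for the deterministic Skorokhod problem with a given initial state. There are related theorems for probabilistic Petri nets with polynomial weights \cite{fhy} and for signed Hawkes processes \cite{bk}. In these models the computation is written into the transition law. In Theorem~\ref{th:sep} the step law is fixed, and it is invariant under all permutations and sign changes of the coordinates. The computation must therefore come from resampling and ranking, and it must remain accurate although every step has a random real length. The accuracy is obtained from permutation invariance (Lemma~\ref{lm:exch}).

Several ingredients are borrowed. We start from Hooper's theorem \cite{hooper}, as Blondel, Bournez, Koiran and Tsitsiklis \cite{bbkt} did for saturated linear systems. Section~\ref{sec:tm} adapts their approach to fixed dimension and decaying perturbations, with the usual encoding of stacks by real numbers \cite{kcg}. Writing a signed quantity as a difference of two non-negative ones is standard for reaction networks \cite{cds}. Our proof of ergodicity follows the fluid-limit method \cite{dai}.

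Section~\ref{sec:setting} defines the algorithm, and Section~\ref{sec:dist} describes the selected step. Section~\ref{sec:tm} turns a Turing machine into a piecewise linear recursion, which Section~\ref{sec:relay} implements in continuous time. Section~\ref{sec:real} makes the ES follow that implementation. Section~\ref{sec:markov} deduces ergodicity or divergence, and Section~\ref{sec:appl} gives the two theorems.

\subsection*{Notations}
We write $[a..b]$ for the integers from $a$ to $b$, $|x|$ for the maximum norm, and $x^+$ for the coordinatewise positive part. The length of an interval $I$ is $|I|$, and the mass of a positive measure $\mu$ is $|\mu|$. The image of $\mu$ under a map $\Pi$ is $\Pi_*\mu$, and $w\mu$ is the signed measure with density $w$ with respect to $\mu$. The letter $N$ denotes a standard normal vector, and $\xi$ an independent standard normal variable.

\section{Problem setting and algorithm definition}\label{sec:setting}

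By a \emph{linear program} we mean a problem
\begin{equation}\label{eq:lp}
\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i\in[1..n_g],
\end{equation}
where $f\ne0$ and the $g_i$ are rational linear forms on $\R^n$. We require that the feasible cone $\K$ has non-empty interior and that $f\le0$ on $\K$. The optimal value is thus $0$.

Given the parent $X_t\in\K$, each of the $\lambda\ge2$ children is produced by drawing independent steps $M$ from a distribution $H$ until $X_t+\sigma M\in\K$. The child with the largest value of $f$ becomes $X_{t+1}=X_t+\sigma M_t^\star$, with ties broken uniformly at random. Since $\K$ is a cone and $\sigma$ is constant, we take $\sigma=1$.

The vector $Y_t=(f,g_1,\dots,g_{n_g})(X_t)$ is a Markov chain. The ES \emph{succeeds} if there are a probability measure $\pi$ and $\rho<1$ such that, from every starting point, the total variation distance between the law of $Y_t$ and $\pi$ is $O(\rho^t)$. The objective value then stays within order $\sigma$ of the optimum in probability. The ES \emph{fails} if $f(X_t)\to-\infty$ almost surely from every starting point.

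Most of the work concerns one problem. Write a point of $\R^{2d+1}$ as $x=(x_0,a_1,w_1,\dots,a_d,w_d)$, put $b_j=a_j+w_j$, and consider
\begin{equation}\label{eq:model}
\text{maximize } f(x)=-x_0\quad\text{subject to}\quad 0\le a_j\le x_0,\quad 0\le b_j\le x_0,\quad j\in[1..d].
\end{equation}
Its only optimum is the origin. We call
\[
\gamma_0=x_0-\max_j\max(a_j,b_j)\qquad\text{and}\qquad \gamma_j=\min(a_j,b_j),\quad j\in[1..d],
\]
the \emph{gaps}. They are non-negative on $\K$, and $x_0=\gamma_0+\max_{j\ge1}(\gamma_j+|w_j|)$.

\section{Distribution of the selected step}\label{sec:dist}

The first lemma extends \cite[Lemma 1]{ch} to several constraints and to ties.

\begin{lemma}\label{lm:step}
Let a $(1,\lambda)$-ES optimize \eqref{eq:lp}, where $H$ is a finite mixture of centred normal distributions, at least one of them non-degenerate. For $x\in\K$ put $Z(x)=H(\K-x)$, and let $F_x$ be the distribution function of the $f$-value of a feasible step. Then $Z(x)\ge H(\K)>0$, and the selected step has the law
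\begin{equation}\label{eq:sel}
H_x^\star(dm)=\frac{\lambda}{Z(x)}\,\psi_x(f(m))\,\ind_\K(x+m)\,H(dm),
\end{equation}
where $F_x(s-)^{\lambda-1}\le\psi_x(s)\le F_x(s)^{\lambda-1}$. For compact $A,A'\subset\K$ there is $c>0$ such that, from every point of $A$, the transition kernel dominates $c$ times Lebesgue measure on $A'$.
\end{lemma}

\begin{myproof}
The bound on $Z$ follows from $\K+\K\subset\K$. A feasible step has law $H$ conditioned on $\K-x$. Let $\psi_x(s)$ be the probability that a step of value $s$ is preferred to $\lambda-1$ independent feasible steps. Summing over the index of the winner gives \eqref{eq:sel}. Finally, $\psi_x(s)\ge H(\K\cap\{f<s\})^{\lambda-1}$, which is bounded away from zero for bounded $s$, and $H$ dominates a measure with a continuous positive density.
\end{myproof}

Thus $(X_t)$ is irreducible and aperiodic, compact sets are small, and the selected steps have uniformly sub-Gaussian tails. For comparison with what follows, we settle the case of a single normal distribution.

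\begin{proposition}\label{pr:gauss}
If the origin is the only optimum of \eqref{eq:lp} and $H$ is a centred non-degenerate normal distribution, then the ES succeeds.
\end{proposition}

\begin{myproof}
After a linear change of variables $H$ is standard normal. Let $\rho_i$ be the Euclidean distance from $x$ to the hyperplane of the $i$-th facet of $\K$. Integration by parts in \eqref{eq:sel} gives
\[
\E_x(x\cdot M^\star)\le\lambda f(x)\int_\R\psi_x'F_x'+\frac{\lambda}{H(\K)}\sum_i\rho_ie^{-\rho_i^2/2}.
\]
The integral equals $4(\lambda-1)\lambda^{-2}\int((F_x^{\lambda/2})')^2$. The family $(F_x)$ is tight, so by the Cauchy--Schwarz inequality this is bounded away from zero. Since $f(x)\le-c\|x\|_2$ on $\K$, the drift of $\|x\|_2$ is below a negative constant outside a compact set. Hence $\exp(\alpha\|x\|_2)$ satisfies the geometric drift condition of \cite[Theorem 15.0.1]{mt} for small $\alpha>0$.
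\end{myproof}

The next lemma will produce linear forms on which resampling and selection exert no drift.

\begin{lemma}\label{lm:exch}
Let $M=\eta N+\sum_{i=1}^r\xi_im_i$, where the $m_i$ are fixed vectors and the $\xi_i$ are i.i.d., integrable and independent of $N$. Let $\Pi$ be a linear map and $Q$ a linear form such that $Q(N)$ is independent of $\Pi N$ and
\[
\sum_{i:\ \Pi m_i=y}Q(m_i)=0\qquad\text{for every }y.
\]
Then $\E(Q(M)\mid\Pi M)=0$.
\end{lemma}

\begin{myproof}
If $\Pi m_i=\Pi m_{i'}$, exchanging $\xi_i$ and $\xi_{i'}$ changes neither $\Pi M$ nor the joint law. So $\E(\xi_i\mid\Pi M)$ depends on $i$ only through $\Pi m_i$, and the terms of each class cancel. The variable $Q(N)$ is centred and independent of $\Pi M$.
\end{myproof}

\section{From Turing machines to a piecewise linear recursion}\label{sec:tm}

A deterministic one-tape Turing machine is \emph{mortal} if it halts from every state and every infinite tape content. By compactness its runs then have bounded length. Hooper \cite{hooper} proved that no algorithm decides mortality.

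Random errors will destroy all but finitely many letters of the initial tape, so we first remove the need for the others. A \emph{stack machine} has a finite control and finitely many stacks, each holding an infinite sequence over a finite alphabet. A move, if defined, is determined by the state and by bounded prefixes of the stacks, and it replaces these. The machine is \emph{mortal} if it has no infinite run. It is \emph{finitely immortal} if some infinite run inspects only finitely many of the initial letters.

\begin{lemma}\label{lm:stack}
From a Turing machine $\T$ one can compute a machine with three stacks that is mortal if $\T$ is mortal, and finitely immortal otherwise.
\end{lemma}

\begin{myproof}
View the tape as two stacks. A step of $\T$ is then a rule that changes the state and replaces the top letter of each stack by a word. Add a letter $\bot$, and add all variants of each rule in which, on one or both stacks, a replacement $\alpha\to u$ becomes $\bot\to u\bot$. Such a variant guesses the next unread letter. Number the rules $1,\dots,J$, and call a sequence of rule applications a chain.

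Every chain yields a run of $\T$ of the same length: in each stack, replace the topmost $\bot$ and everything beneath it by the guessed letters. Conversely, an infinite run of $\T$ yields an infinite chain that starts with $\bot$ on top of both stacks.

The new machine searches the chains depth first. It has a history stack, and an index $i\in[1..J+1]$ in its control.
\begin{itemize}
\item If $i\le J$ and rule $i$ applies, it applies the rule, pushes $i$ on the history and sets the index to $1$.
\item If $i\le J$ and rule $i$ does not apply, it sets the index to $i+1$.
\item If $i=J+1$, it pops a rule number $j$, undoes rule $j$ and sets the index to $j+1$. It halts if the configuration does not match the right-hand side of rule $j$, or if the popped letter is not a rule number.
\end{itemize}
If $\T$ is not mortal, start in the initial state of an infinite run, with index $1$ and with $\bot$ on top of all three stacks. The search tree is infinite, so the search never ends, and it never looks beneath these letters.

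Now let $\T$ be mortal, and suppose that there is an infinite run. A push followed later by its matching pop restores the simulated configuration. Hence a net change of the height of the history by $\pm\ell$ exhibits a chain of length $\ell$, and the height stays in a bounded range. From a time of minimal height onwards, list the history letters above that height from the bottom up, followed by the index. This word has bounded length and increases lexicographically at every move, which is impossible.
\end{myproof}

A \emph{box} is a product of compact rational intervals. Its \emph{core} is obtained by shortening each interval by $1/40$ at both ends.

\begin{lemma}\label{lm:affine}
From $\T$ one can compute boxes at mutual distance at least $1/5$, and a map $G$ that is rational and affine on each box, with the following properties. The dimension and the number of boxes do not depend on $\T$. If $\T$ is mortal, the orbits of $G$ within the boxes have bounded length. Otherwise there are $z^\circ$ and $\delta>0$ such that every sequence with $|z_0-z^\circ|\le\delta$ and $|z_{i+1}-G(z_i)|\le\delta10^{-i}$ stays in the cores.
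\end{lemma}

\begin{myproof}
Fix an interpreter $\mathcal U$ with stacks over $\{1,3\}$. At each step it reads the top letters, and pushes or pops at most one letter per stack. Four data stacks hold, in a block code, the state and the stacks of the machine of Lemma~\ref{lm:stack}. The other stacks are work stacks, initialized with the table of that machine followed by ones. From its initial state, $\mathcal U$ looks up and performs one move, and then idles. It halts if the move is undefined or if a block that it reads is not a codeword. This takes at most a computable number $n_0$ of steps.

Represent a stack $d_1d_2\dots$ by $\sum d_i5^{-i}\in[1/4,3/4]$. The top letter $d$ corresponds to the interval $[d/5,(d+1)/5]$, popping is $z\mapsto5z-d$, and pushing is $z\mapsto(z+d)/5$. Represent state $i$ by the number $i$ and the interval $[i-1/3,i+1/3]$. Add a counter with the two intervals $[2/3,n_0+1/3]$ and $[-1/3,1/3]$. The boxes are the products of these intervals. On the first counter interval, $G$ performs a step of $\mathcal U$ and decrements the counter; we omit the boxes on which $\mathcal U$ halts. On the second, $G$ sets the counter to $n_0$ and reinitializes the state and the work stacks.

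Suppose that an orbit stays in the boxes forever. It is eventually reinitialized. At that time, assign to each data coordinate the digits obtained by popping for as long as the value lies in one of the two digit intervals, continued arbitrarily. The orbit then follows $\mathcal U$ on these sequences. After unread blocks are replaced by codewords, this is an infinite run of the stack machine. So for mortal $\T$ all orbits are finite, and by compactness their length is bounded.

Otherwise, let $z^\circ$ encode the start of a finitely immortal run. Its orbit stays at distance at least $1/20$ from the complement of the boxes. Only finitely many initial data letters are ever popped, so an error made in a data coordinate at step $i$ is never amplified by more than $O(5^i)$. Errors in the other coordinates are amplified by at most $5^{n_0}$ and then erased. By induction, a perturbed sequence visits the same boxes and deviates by $O(\delta\sum_i5^i10^{-i})=O(\delta)$.
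\end{myproof}

\begin{proposition}\label{pr:relu}
There is an integer $k$ such that from $\T$ one can compute $B\in\Q^{k\times k}$ for which $\Psi(z)=Bz^+$ has the following properties. If $\T$ is mortal, some iterate of $\Psi$ vanishes identically. Otherwise there are $z^*$ and $\delta>0$ such that every finite or infinite sequence with
\begin{equation}\label{eq:pseudo}
|z_0-z^*|\le\delta,\qquad|z_{i+1}-\Psi(z_i)|\le\delta10^{-i}
\end{equation}
satisfies $\delta\le|z_i|\le1/\delta$ for all $i$.
\end{proposition}

\begin{myproof}
We first extend $G$ to a homogeneous map $\Phi(z,s,e)=(z',s',e')$, in whose definition $s$ stands for $s^+$. For a box $E$, the function $\rho_E=s\operatorname{dist}(z/s,E)$ is a maximum of linear forms in $(z,s)$. Let $G_E(z,s)$ be the linear map equal to $sG(z/s)$ for $z/s\in E$, and let $\alpha$ be the minimum of $\rho_E$ over the cores $E$. Put
\[
s'=\min\bigl(s,(2s-e)^+\bigr),\qquad e'=2\min\bigl(s,\ 40\alpha+(2e-s)^+\bigr).
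\]
Let $z'$ be the coordinatewise maximum of $G_E-C_0\rho_E$ over the boxes, clipped to $[-C_0s,C_0s]$. The boxes are separated, so for a large computable $C_0$ we have $z'=sG(z/s)$ whenever $z/s$ is in a box.

Let $s>0$. If $e\le s$ and $z/s$ is in a box, then $s'=s$ and $z'/s'=G(z/s)$. In every other case $e'=2s\ge2s'$, so the next iterate has $s=0$ and the one after it vanishes. Hence some iterate of $\Phi$ is zero if $\T$ is mortal.

Minima and maxima can be expressed by positive parts. So $\Phi$ is a composition of rational linear maps $W_1,\dots,W_D$ with positive parts taken in between, and their number and sizes do not depend on $\T$. Let $\Psi$ act cyclically on $D$ blocks of coordinates. It maps block $0$, written $(v_1,v_2)$, to $W_1(v_1^+-v_2^+)$ in block $1$. It maps a vector $v$ in block $i\in[1..D-2]$ to $W_{i+1}v^+$ in block $i+1$. It maps $v$ in the last block to $(W_Dv^+,-W_Dv^+)$ in block $0$. An orbit of $\Psi$ thus consists of $D$ independent threads, each of which undergoes $\Phi$ once per turn. This proves the first claim.

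For the second, let $z^*$ have $(v,-v)$ in block $0$, where $v=(z^\circ,1,0)$, and zeros elsewhere. If $z/s$ is in a core and $e\le s/2$, then $\Phi(z,s,e)=(sG(z/s),s,0)$. By induction and Lemma~\ref{lm:affine}, for small $\delta$ the main thread has $s=1+O(\delta)$, $e=O(\delta)$ and $z/s$ in a core after every turn. The other threads remain $O(\delta)$, because the errors are summable, $s'\le s^+$, and $|\Phi|=O(s^+)$. The bounds between complete turns follow because $\Psi$ is Lipschitz and fixes $0$.
\end{myproof}

\section{A relay system that iterates the recursion}\label{sec:relay}

We next describe the large-scale motion that the ES will follow. A \emph{relay system} has variables $w_1,\dots,w_d$, some of which are called \emph{roofs}. It assigns a velocity $V(\omega)\in\Q^d$ to each sign pattern $\omega\in\{-1,+1\}^d$, subject to two conditions.
\begin{itemize}
\item[(R1)] $V_j$ does not increase when $\omega_j$ is changed from $-1$ to $+1$.
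\item[(R2)] The velocities of the non-roof variables do not depend on the signs of the roofs.
\end{itemize}

Let $w$ be a continuous path and $\Delta\ge0$. A variable is \emph{positive} on an interval $I$ if it exceeds $\Delta$ throughout $I$, and \emph{negative} if it is below $-\Delta$ throughout $I$. Let $\Omega(I)$ be the set of patterns that agree with these signs, and let $w[I]$ be the increment of $w$ over $I$. We call $w$ a \emph{$\Delta$-solution} if the following hold for every compact interval $I$ in its domain.
\begin{itemize}
\item[(S1)] $\bigl|w[I]-|I|v\bigr|\le|I|/100+\Delta$ for some $v$ in the convex hull of $V(\Omega(I))$.
\item[(S2)] Suppose that, throughout $I$, some roof exceeds the absolute values of all non-roof variables by more than $\Delta$. If the non-roof variables $j,l$ are positive on $I$, and $V_j,V_l$ take constant values $v_j,v_l$ on $\Omega(I)$, then $|v_lw_j[I]-v_jw_l[I]|\le\Delta$.
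\end{itemize}
So velocities are known only up to $1/100$, but positive variables move in the prescribed proportions up to an additive error.

Take $B$ from Proposition~\ref{pr:relu}. Put $\bar B=1000B$, with an additional row $\bar B_{0j}=0$, and
\[
C=\max\Bigl(1,\ 16\max_l\sum_j|\bar B_{lj}|\Bigr),\qquad\Lambda=100(1+C)^2.
\]
Our system has a \emph{clock} $(p,q)$ and four \emph{banks}, indexed modulo $4$. Bank $i$ consists of \emph{registers} $y_{i,0},\dots,y_{i,k}$ and a roof $u_i$. Its \emph{content} is the vector $(y_{i,l}-y_{i,0})_{l\in[1..k]}$. The number $d=4k+10$ of variables does not depend on $\T$.

Let $\chi_i=0$ if the registers of bank $i$ all have the same sign, and $\chi_i=1$ otherwise. The clock has the velocity
\[
V_p=-\omega_q(\tfrac34+C\chi)-\tfrac14\omega_p,\qquad V_q=\omega_p(\tfrac34+C\chi')-\tfrac14\omega_q.
\]
Here $\chi$ is $\chi_0$ if $\omega_q=+1$ and $\chi_2$ otherwise, while $\chi'$ is $\chi_3$ if $\omega_p=+1$ and $\chi_1$ otherwise. The patterns $(\omega_p,\omega_q)=(+,+),(-,+),(-,-),(+,-)$ are called \emph{phases} $0,1,2,3$. In phase $i$, one clock coordinate approaches zero at speed $1+C\chi_i$, and the other moves away from zero at speed $\frac12+C\chi_{i-1}$.

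Bank $i$ moves as follows.
\begin{itemize}
\item It is \emph{written} in phase $i$. The roof has velocity $\Lambda$, and $y_{i,l}$ has velocity
\begin{equation}\label{eq:write}
1+\tfrac C2\chi_{i-1}+8\sum_{j=1}^k\bar B_{lj}\,\ind\{y_{i-1,j}\text{ has sign }+,\ y_{i-1,0}\text{ has sign }-\},
\end{equation}
which lies between $1$ and $1+C\chi_{i-1}$.
\item It is \emph{read} in phase $i+1$. The roof has velocity $0$ and every register has velocity $-8$.
\item It is \emph{reset} in phases $i+2$ and $i+3$. Each of its variables has velocity $-\Lambda^2$ times its own sign.
\end{itemize}
Conditions (R1) and (R2) hold by inspection. In this section, implied constants depend only on $B$.

A path \emph{starts phase $i$ with amplitude $A>0$} when its clock is the image, under $i$ counterclockwise quarter turns, of a point $(A,q)$ with $|q|\le2\Delta$. At such a time a bank is called
\begin{itemize}
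\item \emph{clear} if its variables are at most $2\Delta$ in absolute value;
\item \emph{loaded} if its registers lie in $[0,3A]$ and its roof lies in $[50(1+C)A,3\Lambda A]$;
\item \emph{spent} if its registers are at most $20A$, and its roof at most $7\Lambda A$, in absolute value.
\end{itemize}
The start is \emph{regular with content $z$} if banks $i$ and $i+1$ are clear, bank $i-2$ is spent, and bank $i-1$ is loaded with content $z$.

\begin{lemma}\label{lm:phase}
Let a $\Delta$-solution start phase $i$ with amplitude $A$ and with bank $i$ clear. Assume that $\Delta/A$ is small enough and that the path is defined for a further time $2A$. Then after a time in $[0.98A,1.02A]$ it starts phase $i+1$ with an amplitude $A'\in[0.47A,1.1(1+C)A]$. Moreover:
\begin{enumerate}
\item Bank $i$ becomes loaded. If bank $i-1$ was loaded, it becomes spent. Each of the two other banks becomes clear if it was spent or clear.
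\item If the start was regular with content $z$, the next start is regular with content $\bar Bz^++O(\Delta)$, and $A'\le0.6A+C|z|$.
\end{enumerate}
\end{lemma}

\begin{myproof}
By symmetry let $i=0$. End the phase when $p$ first equals $\Delta$. Until then $V_q\ge1/2$, so by (S1) $q$ is positive from time $O(\Delta)$ on. The registers of bank $0$ then have velocity at least $1$, and are positive after a further time $O(\Delta)$. From then on $\chi_0=0$, $V_p=-1$ and $V_q=\frac12+C\chi_3$. This gives the bounds on the duration and on $A'$.

By \eqref{eq:write}, $3q-y_{0,l}$ has velocity at least $1/2$. Hence $y_{0,l}$ ends in $[0,3A']$. The roof $u_0$ ends in $[0.97\Lambda A,1.03\Lambda A]$, which is contained in $[50(1+C)A',3\Lambda A']$. If bank $3$ was loaded, its registers stay below $9A\le20A'$ in absolute value, and its roof stays in $[49(1+C)A,7\Lambda A']$. A variable of a spent or clear bank that is being reset moves towards zero at speed about $\Lambda^2$. It enters $[-\Delta,\Delta]$ during the phase, and by (S1) it then stays in $[-2\Delta,2\Delta]$. This proves the first claim, and also that regularity is preserved.

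Now let the start be regular. During the phase all non-roof variables are at most $21(1+C)A$ in absolute value, so $u_3$ satisfies the hypothesis of (S2). Each register of bank $3$ crosses $[-\Delta,\Delta]$ within a time $O(\Delta)$ and ends below $-4A$. Apart from $O(1)$ intervals of length $O(\Delta)$, the phase therefore consists of $O(1)$ intervals on which the clock and the registers of banks $0$ and $3$ have definite signs.

On each such interval, (S2) shows that the increments of the positive registers of these banks are a common multiple of their velocities, up to $O(\Delta)$. The function $(y_{3,j}^+-y_{3,0}^+)^+$ has velocity $-8$ if $y_{3,j}>0>y_{3,0}$, and velocity $0$ for the other signs. By \eqref{eq:write},
\[
y_{0,l}-y_{0,0}+\sum_j\bar B_{lj}\,(y_{3,j}^+-y_{3,0}^+)^+
\]
therefore changes by $O(\Delta)$ over the phase. At the start it equals $(\bar Bz^+)_l+O(\Delta)$, and at the end it equals $y_{0,l}-y_{0,0}$.

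Finally, when the first register of bank $3$ is at most $\Delta$, all of them are at most $2|z|+O(\Delta)$, again by (S2). So $\chi_3=0$ outside an interval of length $|z|+O(\Delta)$, which gives $A'\le0.6A+C|z|$.
\end{myproof}

Ergodicity requires control of all initial states, including those where the clock is at rest and the banks hold arbitrary values.

\begin{proposition}\label{pr:die}
If $\T$ is mortal, there is $T$ such that every $0$-solution on an interval starting at $0$ satisfies $w(\tau)=0$ for all $\tau\ge T|w(0)|$ in that interval.
\end{proposition}

\begin{myproof}
By (S1), $w$ is Lipschitz. Almost everywhere, its derivative is within $1/100$ of a convex combination of the velocities of patterns compatible with $w(\tau)$. Put $\vartheta=1/(4(1+C))$.

Away from the origin the clock passes through the phases in cyclic order. The growing coordinate has speed at least $0.49$, and the shrinking one has speed between $0.99$ and $1.01+C$. Thus a phase, or a final part of one, of duration $\ell$ is followed by a complete phase of duration at least $\vartheta\ell$. At almost every time when the clock is at the origin, its derivative is zero. The convex combination then gives weight at least $0.49/(1.5+C)\ge\vartheta$ to each sign of $p$ and to each sign of $q$.

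Let $y$ be a variable of some bank. The two reset phases of this bank form a half-plane, given by the sign of one clock coordinate. Let $\tau$ be a time at which the clock either completes a half-turn in that half-plane or is at the origin. Suppose that $y\ne0$ on $(\tau',\tau]$. In this interval, each passage of the clock through the opposite half-plane is followed by a complete passage through the reset half-plane. Hence resetting takes a fraction at least $\vartheta^2/3$ of the time spent away from the origin. At the origin it has weight at least $\vartheta$. It follows that
\[
|y(\tau)|\le|y(\tau')|+(\Lambda+1-\vartheta^2\Lambda^2/3)(\tau-\tau')\le|y(\tau')|-(\tau-\tau').
\]
Take for $\tau'$ the last zero of $y$, or $0$ if there is none. We conclude that $y(\tau)=0$ at every such time $\tau\ge|w(0)|$.

If the clock is at the origin at time $|w(0)|$, then $w$ vanishes at that time. Otherwise the clock starts a phase at a later time $O(|w(0)|)$, with amplitude $O(|w(0)|)$. From then on, each bank is clear when its writing phase starts. By Lemma~\ref{lm:phase}, the starts are regular after four phases. The content then follows $1000\Psi$, so it is zero after a bounded number of further phases. After that each phase multiplies the amplitude by at most $0.6$. The durations sum to $O(|w(0)|)$, and a regular state has norm $O(A)$. Thus $w$ has a zero by time $T|w(0)|$, for a suitable $T$.

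Suppose that $w(\tau)\ne0$ at a later time, and let $\tau'$ be the last zero before $\tau$. Restart the path at $\tau'+\epsilon$, where its norm is $O(\epsilon)$. For small $\epsilon$ this gives another zero in $(\tau',\tau)$, a contradiction.
\end{myproof}

\begin{proposition}\label{pr:grow}
If $\T$ is not mortal, there are $w^*$ and $C_1$ such that the following holds for all large $A$. Put $S_i=C_1A1000^i$. If $|w(0)-Aw^*|\le1$, and $w$ is an $S_i^{2/3}$-solution on $[0,S_i]$ for every $i\ge0$, then $\liminf_{\tau\to\infty}|w(\tau)|/\tau>0$.
\end{proposition}

\begin{myproof}
Let $w^*$ have $p=|z^*|$, $y_{3,0}=\frac32|z^*|$, $y_{3,l}=y_{3,0}+z_l^*$ and $u_3=\Lambda|z^*|$, with all other variables zero. For large $A$, $w(0)$ is then a regular start of phase $0$. Let $A_i$ and $A1000^iz_i$ be the amplitude and the content at the $i$-th start.

Suppose that $z_0,\dots,z_i$ satisfy \eqref{eq:pseudo}, so that their norms lie in $[\delta,1/\delta]$. Lemma~\ref{lm:phase} and the definition of a loaded bank give
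\[
\delta A1000^i/3\le A_i\le C_2A1000^i,
\]
with $C_2$ independent of $i$ and $A$. For a suitable $C_1$, the time of the $i$-th start plus $2A_i$ is therefore at most $S_i$. Apply Lemma~\ref{lm:phase} with $\Delta=S_i^{2/3}$. The next start is regular, and
\[
|z_{i+1}-\Psi(z_i)|=O\bigl(S_i^{2/3}/(A1000^i)\bigr)=O(A^{-1/3}10^{-i}).
\]
For large $A$ this continues the induction. During the $i$-th phase, the roof of the bank being read exceeds $A_i$, while $\tau\le S_i=O(A_i)$.
\end{myproof}

\section{Realization of a relay system by the $(1,\lambda)$-ES}\label{sec:real}

Let $V$ be any relay system, and consider problem \eqref{eq:model}. We shall keep the smaller of $a_j,b_j$ near zero for each $j$. When $w$ has the sign pattern $\omega$, the lower constraints then admit the directions in
\[
U^\omega=\prod_jU^{\omega_j},\qquad U^+=\{(a,b):a>0\},\quad U^-=\{(a,b):b>0\}.
\]
We first construct a weighted set of directions that responds to these constraints as $V$ prescribes. The rational parameter $h\in(0,1/10)$ will be small. Constants in $O(\cdot)$ depend only on $V$ and $\lambda$, and those in $O_h(\cdot)$ may also depend on $h$.

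\begin{lemma}\label{lm:dir}
One can compute a finitely supported positive measure $\mu^\circ$ on the coordinates $(a_j,b_j)_{j\in[1..d]}$, with rational atoms and weights, that has the following properties.
\begin{enumerate}
\item $|\mu^\circ|=O(1)$, and every atom satisfies $h\le|a_j|,|b_j|\le3$.
\item $\int_{U^\omega}w\,d\mu^\circ=V(\omega)+O(h)$ for every $\omega$.
\item Let $J^+,J^-$ be disjoint sets of non-roof variables. Let $\Pi$ delete $b_l$ for $l\in J^+$ and $a_l$ for $l\in J^-$. There is a signed measure $\varrho$ such that $\Pi_*(w_j\mu^\circ)=v_j\varrho$ whenever $j\in J^+$ and $V_j$ equals $v_j$ on all patterns that are $+1$ on $J^+$ and $-1$ on $J^-$.
\end{enumerate}
\end{lemma}

\begin{myproof}
Consider one pair $(a,b)$, with $w=b-a$. Let $[s]$ be the point mass at $(s,s)$. For $s_1<s_2<s_3$, let $[s_1,s_2,s_3]$ be the law under which $a=s_2$, and $b\in\{s_1,s_3\}$ has mean $s_2$. These laws are \emph{neutral}, meaning that $\E(w\mid a)=0$. Call a neutral law \emph{quiet} if also $|\E(w;\,b>0)|\le2h$.

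Write $\langle s_1,s_2,s_3\rangle=[s_1,s_2,s_3]-[s_2]$ and put
\begin{align*}
\Sigma^-={}&2\langle-3h,-h,h\rangle-(2-h)\langle h,1,2\rangle\\
&+2(2-h)\langle-2,-1,-h\rangle-(2-3h)\langle-2,-1,-3h\rangle.
\end{align*}
Its $a$-marginal is zero. In its $b$-marginal $\nu$, the last three terms cancel the atoms at $h$, $-h$ and $-3h$ without changing the mass of either half-line. So $\nu$ is carried by $\{\pm1,\pm2\}$, and $\nu((0,\infty))=1$. Let
\[
\Sigma^0=\sum_s\nu(s)[s],\qquad\Sigma^+=\Sigma^0-\Sigma^-.
\]
Then $\Sigma^+$ has $a$-marginal $\nu$ and $b$-marginal zero. In particular $\Sigma^\pm(U^\pm)=1$ and $\Sigma^\pm(U^\mp)=0$. Both $\Sigma^+$ and $\Sigma^-$ are combinations of quiet laws with bounded coefficients.

For each $j$, expand the signed measure
\[
\Theta_j=\sum_{\omega:\ \omega_j=+1}V_j(\omega)\bigotimes_{l\ne j}\Sigma^{\omega_l}=\sum_\alpha c_\alpha P_\alpha,
\]
where the $P_\alpha$ are products of quiet laws and $\sum|c_\alpha|=O(1)$. Define a positive measure, with the first factor acting on pair $j$, by
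\[
\mu_j=\sum_{\alpha,s}2|c_\alpha\nu(s)|\ \delta_{(s,\ s+\sgn(c_\alpha\nu(s))/2)}\otimes P_\alpha.
\]
Deleting $b_j$ maps $w_j\mu_j$ to $\nu\otimes\Theta_j$. In every atom $a_j$ and $b_j$ have the same sign. Hence $\int_{U^\omega}w_j\,d\mu_j=V_j(\omega^j)$, where $\omega^j$ is $\omega$ with its $j$-th sign set to $+1$.

It remains to supply the dependence of $V_j$ on $\omega_j$. The quiet laws $\Gamma^+=[-h,h,1]$ and $\Gamma^-=[-1,-h,h]$ satisfy $\Gamma^\pm(U^\pm)=1-O(h)$ and $\Gamma^\pm(U^\mp)=O(h)$. By (R1), the measure
\[
\mu_j'=\sum_{\omega:\ \omega_j=-1}\bigl(V_j(\omega)-V_j(\omega^j)\bigr)\ [-3,-1,1]\otimes\bigotimes_{l\ne j}\Gamma^{\omega_l}
\]
is positive. Under $[-3,-1,1]$ the integral of $w$ is $1$ over $U^-$ and $0$ over $U^+$. Therefore $\int_{U^\omega}w_j\,d\mu_j'=V_j(\omega)-V_j(\omega^j)+O(h)$.

Take $\mu^\circ=\sum_j(\mu_j+\mu_j')$. The first claim is clear. The second follows because, for $l\ne j$, pair $j$ has a quiet law in every term of $\mu_l+\mu_l'$.

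For the third, neutrality shows that only $\mu_j$ contributes to $\Pi_*(w_j\mu^\circ)$. The map $\Pi$ annihilates the terms of $\Theta_j$ whose pattern disagrees with $J^+$ or $J^-$. All remaining terms have the coefficient $v_j$, and summing over a free sign gives $\Sigma^0$. So the claim holds with $\varrho$ equal to the product of $\nu$ over $J^+\cup J^-$ and of $\Sigma^0$ over the other pairs.
\end{myproof}

We obtain a measure $\mu$ by adding to $\mu^\circ$, for each $j$, the two measures
\begin{equation}\label{eq:extra}
[h^{-2},2h^{-2},3h^{-2}]\otimes\bigotimes_{l\ne j}[1]\qquad\text{and}\qquad h^{-7}\,[-h^3]\otimes\bigotimes_{l\ne j}[0].
\end{equation}
The first keeps $w_j$ from lingering near zero, and the second reduces $\gamma_j$. All their factors are neutral, so the third claim of Lemma~\ref{lm:dir} also holds for $\mu$. Give every atom of $\mu$ the coordinate $x_0=-1$, so that it improves $f$.

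Now form a list $m_1,\dots,m_r$ of vectors. One half of the list contains the atoms of $\mu$, with multiplicities proportional to their weights. The other half consists of copies of $(K,0,\dots,0)$, called \emph{pumps}, where $K$ is a large integer. By \eqref{eq:extra} the list spans $\R^{2d+1}$. The random step is
\begin{equation}\label{eq:M}
M=\eta N+\sum_{i=1}^r\xi_im_i,\qquad 0\le\eta\le\beta^2,
\end{equation}
where $1/\beta\ge2$ is an integer and the $\xi_i$ are i.i.d.\ and independent of $N$. With probability $\beta/r$ the variable $\xi_i$ is standard normal, and we call $m_i$ \emph{active}. Otherwise $\xi_i=0$.

For small $\beta$ most children barely move, so an improving step nearly always wins and a worsening step nearly always loses. This orients the atoms of $\mu$. Occasionally all children are worse than the parent and a pump is selected. The resulting increase of $x_0$ leaves room for many improving steps.

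\begin{proposition}\label{pr:real}
Given $V$, $\lambda\ge2$ and a rational $\beta_0>0$, one can compute $h$, $\beta\le\beta_0$ and $K$ such that, for each $\eta\in[0,\beta^2]$, the ES with steps \eqref{eq:M} on problem \eqref{eq:model} has the following property. There are $c,C'>0$ and a function $\kappa$ on $\K$, bounded between two positive constants. Place $X_t$ at time $\tau_t=\sum_{t'<t}\kappa(X_{t'})$ and interpolate linearly. Put $\tau^\circ=(\max_{j\ge0}\gamma_j(X_0)-1)^+$. For all large $S$, all $\Delta\in[\sqrt S,S]$ and all $X_0\in\K$, with probability at least $1-c^{-1}Se^{-c\Delta^2/S}$:
\begin{enumerate}
\item $|w(\tau)-w(0)|\le C'\tau+\Delta$ on $[0,S]$;
\item on $[\tau^\circ,S]$, all gaps are at most $\Delta$ and $w$ is a $\Delta$-solution.
\end{enumerate}
\end{proposition}

\begin{myproof}
We choose, in this order, $h$ small, a threshold $L$ large, $\beta$ small and $K$ large. The constants that govern these choices come from finite sums and elementary Gaussian bounds, so the choices are effective.

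\emph{The effect of selection.} We have $Z\ge\zeta:=\Pr(N\in\K)/2$. Also $\Pr(|f(M)|>\beta)=O(\beta)$. By Lemma~\ref{lm:step}, and since $\lambda\ge2$,
\begin{equation}\label{eq:psi}
\psi_x(s)=1-O(\beta)\quad\text{for }s>\beta,\qquad\psi_x(s)=O(\beta)\quad\text{for }s<-\beta.
\end{equation}
A given vector is the only active one with probability $(\beta/r)(1+O(\beta))$. The expected number of active vectors, on the event that there are at least two, is at most $\beta^2$. Put
\[
\kappa(x)=\frac{\lambda\beta\,\E|\xi|}{4|\mu|Z(x)},\qquad\D\varphi(x)=\frac{\E_x\varphi(X_1)-\varphi(x)}{\kappa(x)}.
\]
Let $\varphi$ be an $O(1)$-Lipschitz function that does not depend on $x_0$, so that pumps do not change it. Insert \eqref{eq:psi} in \eqref{eq:sel}. Steps with several active vectors, worsening steps and the displacement $\eta N$ contribute $O_h(\beta^2)$. Hence, uniformly in $x$ and $K$,
\begin{equation}\label{eq:drift}
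\D\varphi(x)=\frac1{\E|\xi|}\int\E\Bigl[\bigl(\varphi(x+|\xi|m)-\varphi(x)\bigr)\ind_\K(x+|\xi|m+\eta N)\Bigr]\mu(dm)+O_h(\beta).
\end{equation}
In particular $\D\varphi=O_h(1)$ everywhere.

\emph{Drifts when $\gamma_0\ge L$.} Call such a state \emph{clean} if $\gamma_j\le h^2$ and $|w_j|\ge1/h$ for all $j\ge1$. Let $\varphi_j=\min(1,(2-h|w_j|)^+)$. We claim that for $\gamma_0\ge L$ and $j\ge1$,
\begin{align}
\D w&=O(1),\qquad\text{and}\quad\D w=V(\sgn w)+O(h)\text{ at clean states},\label{eq:d1}\\
\D\varphi_j&\le O(h)-\ind\{|w_j|<1/h\},\label{eq:d2}\\
\D\gamma_j&\le O(h^{-2})-h^{-3}\,\ind\{\gamma_j>h^2\}.\label{eq:d3}
\end{align}

For the first measures in \eqref{eq:extra}, dropping the indicator in \eqref{eq:drift} costs $O_h(\beta+1/L)$, which we make smaller than $h$. The one with index $j$ then adds a centred normal variable of standard deviation $h^{-2}$ to $w_j$. This gives no drift to $w$, and leaves $\varphi_j$ with mean $O(h)$. The second measures in \eqref{eq:extra} do not change $w$. Since $\varphi_j$ is $h$-Lipschitz and $|\mu^\circ|=O(1)$, we obtain \eqref{eq:d2} and the first part of \eqref{eq:d1}.

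Let $x$ be clean and let $m$ be an atom of $\mu^\circ$. If $2h\le|\xi|\le1/(4h)$ and $\eta|N|<h^2/2$, then $x+|\xi|m+\eta N$ is feasible exactly when $m\in U^{\sgn w}$. The complementary event contributes $O(h)$. So the second part of \eqref{eq:d1} follows from Lemma~\ref{lm:dir}.

If $\gamma_j>h^2$, the second atom in \eqref{eq:extra} with index $j$ gives a feasible step whenever $|\xi|\le1$ and $N\in\K$. It therefore contributes at most $-c_0h^{-4}$ to $\D\gamma_j$, where $c_0>0$ does not depend on $h$. Atoms of this kind never increase $\gamma_j$, and the other atoms contribute $O(h^{-2})$. This proves \eqref{eq:d3}.

\emph{The pumps.} Let $\gamma_0(x)\ge2K$. A single active pump with $\xi_i\in[-1,-1/2]$ and $N\in\K$ gives a feasible step. By \eqref{eq:psi},
\[
\E_x\gamma_0(X_1)-\gamma_0(x)\le-c_1\beta K+O(\beta^2K)+O_h(\beta),
\]
where $c_1>0$ depends only on $d$. Hence
\begin{equation}\label{eq:d4}
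\D\gamma_0\le-1\qquad\text{if }\gamma_0\ge2K.
\end{equation}

Next put $\varphi_0=(1-\gamma_0/\sqrt K)^+$, and let $\mathcal P$ be the event that the selected step has an active pump. From every state, $\mathcal P$ has probability at least $c_\beta=(\beta\zeta/8)^\lambda$. Indeed, it suffices that the first trial of every child has $N\in\K$ and a single active vector, which is a pump with $\xi_i>0$. Given the rest of the step, an active pump gives $x_0$ a density at most $1/K$. Thus the probability that $\mathcal P$ occurs and $\gamma_0(X_1)<\sqrt K$ is $O(K^{-1/2})$. Outside $\mathcal P$, the function $\varphi_0$ changes by $O_h(K^{-1/2})$ in mean. Consequently, for every $x$,
\begin{equation}\label{eq:d5}
\E_x\varphi_0(X_1)-\varphi_0(x)\le-c_\beta\varphi_0(x)+O_h(K^{-1/2}).
\end{equation}
If $\sqrt K\ge2L$, then $\varphi_0\ge1/2$ wherever $\gamma_0<L$.

\emph{Proof of (S1).} Apply the Doob decomposition to the finitely many functions $w_j,\gamma_j,\varphi_j$ along the chain. The martingale increments are uniformly sub-Gaussian, and $O(S/\min\kappa)$ generations cover $[0,S]$. Fix $\epsilon>0$. By Azuma's inequality for sub-Gaussian increments and a union bound, all these martingales and all single steps are at most $\epsilon\Delta$, with a probability of the stated form. We work on this event. Let $e$ denote any quantity bounded by a constant times $\epsilon\Delta$. The constant may depend on $h,L,\beta,K$, and $\epsilon$ is chosen last. As $S$ is large, fixed constants are also of the form $e$.

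Sum the drift inequalities over the generations with $\tau_t$ in an interval $I\subset[0,S]$. By \eqref{eq:d5}, the time spent with $\gamma_0<L$ is at most $\theta|I|+e$, where $\theta\to0$ as $K\to\infty$. Choose $K$ so large that these generations change the sums of \eqref{eq:d1}--\eqref{eq:d3} by at most $h|I|+e$, and that $\theta\le h$. The first claim of the proposition now follows from \eqref{eq:d1}.

Apply \eqref{eq:d3} and \eqref{eq:d4} from the last generation at which the gap was below its threshold, or from time $0$. This gives $\gamma_j(\tau)\le(\gamma_j(0)-\tau)^++e$ for all $j\ge0$. So all gaps are of the form $e$ on $[\tau^\circ,S]$. For $I$ in this range, \eqref{eq:d2} and \eqref{eq:d3} show that the time spent at states that are not clean is at most $O(h)|I|+e$. At a clean state visited during $I$ we have $\sgn w\in\Omega(I)$. Hence \eqref{eq:d1} gives (S1) with the error $O(h)|I|+e$, which is at most $|I|/100+\Delta$ for small $h$ and $\epsilon$.

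\emph{Proof of (S2).} Let $I,j,l$ be as in (S2), and put $Q=v_lw_j-v_jw_l$. Let $J^+$ and $J^-$ be the sets of non-roof variables that are positive and negative on $I$. Take $\Pi$ as in Lemma~\ref{lm:dir}, also keeping $x_0$. By (R2) and that lemma, $\Pi_*(Q\mu)=0$. The form $Q$ vanishes on the pumps. Moreover $Q(N)$ is independent of $\Pi N$, because $\Pi$ does not involve the coordinates $w_j,w_l$. Lemma~\ref{lm:exch} gives $\E(Q(M)\mid\Pi M)=0$.

During $I$, each coordinate deleted by $\Pi$ exceeds $\Delta$. The upper constraints of the non-roof variables have slack at least $\Delta/2$, because of the dominating roof and the bound on the gaps. Removing these lower and upper constraints from the indicator in \eqref{eq:sel} changes the drift of $Q$ by an amount exponentially small in $\Delta^2$. The remaining constraints and $f$ depend on the step only through $\Pi M$, so what remains of the drift is zero. Since $\Delta^2\ge S$, the total drift of $Q$ over $I$ is bounded. Its martingale part is of the form $e$, and (S2) follows.
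\end{myproof}

\section{Ergodicity and divergence with constant step-size}\label{sec:markov}

We now apply Proposition~\ref{pr:real} to the relay system of Section~\ref{sec:relay}. We use the following criterion \cite[Theorem 19.1.3]{mt}. Consider an irreducible aperiodic chain, a function $W\ge1$ bounded on a small set $A$, positive integers $t(x)$, and constants $\rho<1$ and $b$. If
\[
\E_xW(X_{t(x)})\le\rho^{t(x)}\bigl(W(x)+b\ind_A(x)\bigr)\qquad\text{for all }x,
\]
then the chain converges geometrically in total variation from every starting point.

\begin{proposition}\label{pr:main}
Let a $(1,\lambda)$-ES optimize \eqref{eq:model} with the steps \eqref{eq:M} constructed from a Turing machine $\T$, where $\eta\in[0,\beta^2]$. It succeeds if $\T$ is mortal and fails otherwise.
\end{proposition}

\begin{myproof}
Let $\T$ be mortal, and start from a point $x$ for which $R=x_0$ is large. Take $T$ from Proposition~\ref{pr:die}, and put $C_3=C'+2$ and
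\[
t(x)=\bigl\lceil(1+TC_3)R/\inf\kappa\bigr\rceil.
\]
Then $(1+TC_3)R\le\tau_{t(x)}\le C_4R$ for a constant $C_4$. Apply Proposition~\ref{pr:real} with $S=(C_4+1)R$ and $\Delta=\epsilon R$, where $\epsilon\le1/8$. We have $\tau^\circ\le R$. Outside an event of probability exponentially small in $R$, the path $\tau\mapsto w(\tau^\circ+R\tau)/R$ is an $\epsilon$-solution on $[0,C_4]$ with initial norm at most $C_3$.

By (S1) and the Arzel\`a--Ascoli argument, any sequence of such paths with $\epsilon\to0$ has a uniformly convergent subsequence. The limit is a $0$-solution, because the strict inequalities that define the signs and the roof condition pass from the limit to the approximating paths. By Proposition~\ref{pr:die}, we can therefore fix $\epsilon$ so small that all these paths have norm at most $1/4$ on $[TC_3,C_4]$. Together with the bound on the gaps, this gives $-f(X_{t(x)})\le R/2$ outside the exceptional event.

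Let $W=\exp(-\alpha f)$. The tail bound on the steps and the Cauchy--Schwarz inequality give
\[
\E_xW(X_{t(x)})\le e^{\alpha R/2}+e^{C_5\alpha R-c_2R},
\]
with $C_5,c_2>0$ independent of $\alpha\in(0,1)$. For small $\alpha$ and large $R$ this is at most $2e^{-\alpha R/2}W(x)$, and hence at most $\rho^{t(x)}W(x)$ for some $\rho<1$. On the remaining compact set take $t(x)=1$. Lemma~\ref{lm:step} and the criterion above show that the ES succeeds.

Now suppose that $\T$ is not mortal. Let $\mathcal O$ be the non-empty open set on which $|w-Aw^*|<1$ and all gaps lie in $(0,1)$. From $\mathcal O$ we have $\tau^\circ=0$. Apply Proposition~\ref{pr:real} with $S=S_i$ and $\Delta=S_i^{2/3}$ for all $i$. For large $A$ the exceptional probabilities sum to less than $1/2$. Since $-f\ge|w|$, Proposition~\ref{pr:grow} shows that the event $\mathcal E=\{f(X_t)\to-\infty\}$ has probability at least $1/2$ from every point of $\mathcal O$.

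By Lemma~\ref{lm:step}, $\Pr_x(\mathcal E)$ is then bounded away from zero on every compact set. By L\'evy's zero--one law, $\Pr_{X_t}(\mathcal E)\to0$ almost surely on the complement of $\mathcal E$. But on that complement the chain visits some compact set infinitely often. Hence $\mathcal E$ has probability one from every starting point.
\end{myproof}

\section{Application to specific distributions}\label{sec:appl}

The two main results are the cases $\eta=0$ and $\eta=\beta^2$ of Proposition~\ref{pr:main}. Let $H_n$ be the distribution on $\R^n$ with independent coordinates, each of which is standard normal with probability $1/n$ and zero otherwise.

\begin{theorem}\label{th:sep}
There is an integer $n_g$ such that the following holds for every $\lambda\ge2$. From a Turing machine $\T$ one can compute a dimension $n$ and a linear program \eqref{eq:lp} on $\R^n$ with $n_g$ constraints, on which the $(1,\lambda)$-ES with resampling, constant step-size and step distribution $H_n$ succeeds if $\T$ is mortal and fails otherwise. Consequently, no algorithm decides whether this ES succeeds on a given linear program, even if it is known either to succeed or to fail.
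\end{theorem}

\begin{myproof}
Take $m_1,\dots,m_r$ and $\beta$ as in Proposition~\ref{pr:main}, and put $n=r/\beta$. Let $P:\R^n\to\R^{2d+1}$ have the columns $m_1,\dots,m_r$, followed by zero columns. Compose the objective and the $n_g=4d$ constraints of \eqref{eq:model} with $P$. Since $P$ is onto, this is a linear program in the sense of Section~\ref{sec:setting}.

Feasibility and ranking depend only on the images under $P$. As $1/n=\beta/r$, the law $P_*H_n$ is that of \eqref{eq:M} with $\eta=0$. So $(PX_t)$ is the chain of Proposition~\ref{pr:main}, and $Y_t$ is a linear function of it. The last assertion follows from Hooper's theorem.
\end{myproof}

The distribution $H_n$ has no density. The distributions in the next theorem have a continuous, strictly positive density and all exponential moments, which are the regularity assumptions of \cite{ch}.

\begin{theorem}\label{th:mix}
There is one linear program with a unique optimum such that the following holds for every $\lambda\ge2$ and every rational $\beta_0>0$. From a Turing machine $\T$ one can compute a finite mixture $H$ of centred non-degenerate normal distributions, with rational weights and covariance matrices, that gives weight at least $1-\beta_0$ to the standard normal distribution. The $(1,\lambda)$-ES with resampling, constant step-size and step distribution $H$ succeeds if $\T$ is mortal and fails otherwise. Consequently, success on this program is undecidable for such mixtures, although every component succeeds when used alone.
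\end{theorem}

\begin{myproof}
The program is \eqref{eq:model} with $d=4k+10$. Take $\eta=\beta^2$ in \eqref{eq:M}, and let $H$ be the law of $M/\eta$. Given the set of active vectors, $M/\eta$ is centred normal with covariance matrix $\mathbf I+\eta^{-2}\sum m_im_i^\top$, the sum being over that set. The set is empty with probability at least $1-\beta$. Rescaling the steps only rescales the chain, so Proposition~\ref{pr:main} applies. The statement about the components is Proposition~\ref{pr:gauss}.
\end{myproof}

\section{Discussion}

Conditions of the kind given in \cite{ch} cannot be completed to a computable characterization once enough constraints are present. The obstruction does not require biased steps, heavy tails or dependence between coordinates. In Theorem~\ref{th:sep} the coordinates are independent, identically distributed and symmetric. Invariance under permutations is therefore no substitute for isotropy on these problems. Theorem~\ref{th:mix} shows in addition that mixing successful mutation operators can produce one that fails, even when all but one of them are used very rarely.

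The results have definite limits. The number of constraints is fixed, but it depends on the size of an interpreter and we have not tried to make it small. The programs of Theorem~\ref{th:sep} have a subspace of optima and contain variables that affect neither the objective nor the constraints. The mixtures of Theorem~\ref{th:mix} are close to normal in total variation, but their rare components have very large variances. The constructions are worst cases and say nothing about typical problems.

The least number of constraints for which success is undecidable remains open. So does the corresponding question for mutations that change every coordinate, such as independent uniform or Cauchy steps. We also do not know whether undecidability persists under step-size adaptation.

\begin{thebibliography}{99}

\bibitem{arnold11} D.~V. Arnold, ``On the behaviour of the $(1,\lambda)$-ES for a simple constrained problem,'' in \emph{Foundations of Genetic Algorithms (FOGA 11)}, pp.~15--24, ACM, 2011.

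\bibitem{arnold12} D.~V. Arnold, ``On the behaviour of the $(1,\lambda)$-$\sigma$SA-ES for a constrained linear problem,'' in \emph{Parallel Problem Solving from Nature (PPSN XII)}, Springer, 2012.

\bibitem{bk} B.~Baeumer and C.~Kresin, ``Undecidability of stationarity for signed ReLU Hawkes processes,'' arXiv:2612.04766, 2026.

\bibitem{bbkt} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{Journal of Computer and System Sciences}, vol.~62, pp.~442--462, 2001.

\bibitem{cds} H.-L. Chen, D.~Doty, and D.~Soloveichik, ``Rate-independent computation in continuous chemical reaction networks,'' in \emph{Innovations in Theoretical Computer Science}, ACM, 2014.

\bibitem{cah} A.~Chotard, A.~Auger, and N.~Hansen, ``Markov chain analysis of cumulative step-size adaptation on a linear constrained problem,'' \emph{Evolutionary Computation}, vol.~23, 2015. arXiv:1510.04409.

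\bibitem{ch} A.~Chotard and M.~Hole\v{n}a, ``A generalized Markov-chain modelling approach to $(1,\lambda)$-ES linear optimization: Technical report,'' arXiv:1406.4619, 2014.

\bibitem{dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Annals of Applied Probability}, vol.~5, pp.~49--77, 1995.

\bibitem{denobel} J.~de Nobel et al., ``Abnormal mutations: Evolution strategies don't require Gaussianity,'' arXiv:2502.03148, 2025.

\bibitem{fhy} A.~Finkel, S.~Haddad, and L.~Ye, ``About decisiveness of dynamic probabilistic models,'' arXiv:2305.19564, 2023.

\bibitem{gamarnik} D.~Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Mathematics of Operations Research}, vol.~27, pp.~272--293, 2002.

\bibitem{gk} D.~Gamarnik and D.~Katz, ``Stability of Skorokhod problem is undecidable,'' arXiv:1007.1694, 2010.

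\bibitem{hooper} P.~K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{Journal of Symbolic Logic}, vol.~31, pp.~219--234, 1966.

\bibitem{kcg} P.~Koiran, M.~Cosnard, and M.~Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoretical Computer Science}, vol.~132, pp.~113--128, 1994.

\bibitem{mt} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second~ed., 2009.

\bibitem{yao} X.~Yao and Y.~Liu, ``Fast evolution strategies,'' in \emph{Evolutionary Programming VI}, Springer, 1997.

\end{thebibliography}

\end{document}
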